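# A logarithmic limit on terminal equality constraints in economic model predictive control for generic Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal equality constraints are a standard source of guarantees in economic model predictive control (EMPC). For Markovian switching systems they must hold in every scenario. We determine how many such equalities can be met by almost every Markov jump linear system with $n$ states, a fixed number $m$ of inputs, and a fixed irreducible aperiodic chain with at least two modes. Consider terminal sets made of countably many smooth manifolds. Without state-input constraints, the largest codimension that can be reached in all scenarios from a non-null set of initial states is
$$m\log_\lambda(n\ln n)+O(1),$$
where $\lambda$ is the Perron root of the transition graph. No horizon and no causal policy can exceed this limit. A mode-dependent linear feedback attains it with an invariant terminal set. Without additive terms, reaching the origin merely with probability $1/2$ takes a horizon exponential in $n/m$, and we determine the exponent.

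## 1. Introduction

### 1.1 Background and motivation

Economic model predictive control (EMPC) minimizes the operating cost of a plant directly. Its closed-loop guarantees usually rest on a condition at the end of the prediction horizon, which often confines the state to a set of low dimension. Angeli et al. (2012) use the best steady state or a periodic orbit, and Fagiano and Teel (2013) allow any steady state. Full-dimensional terminal regions require the design of a terminal cost (Amrit et al., 2011). Recent stochastic schemes without terminal conditions rely on dissipativity and turnpike properties (Schießl et al., 2025).

Sopasakis et al. (2016) extend EMPC to Markovian switching systems. Their first formulation imposes $x_N=x_s^{\mathrm{bet}(\theta_{N-1})}$, the optimal steady state of the most likely next mode. They prove recursive feasibility, a performance bound and, under dissipativity, mean square stability. They call this constraint restrictive and go on to design ellipsoidal terminal sets. This leaves open how far the first formulation can be improved while keeping a thin target. One could lengthen the horizon, choose a different target in each scenario, allow all steady states, or fix only some functions of the state.

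Controllability of jump linear systems has been studied at least since Ji and Chizeck (1988). Philippe et al. (2015) decide dead-beat stability of a given constrained switching system. Mason and Girard (2025) bound the time needed for controllability when the switching sequence can be chosen. The closest genericity result is that of Haimovich and Braslavsky (2011). They give conditions for simultaneous triangularization by feedback, which need more than $n/2$ inputs.

One case of our question follows from a similar dimension count. Suppose all transitions among $\nu$ modes are possible and the target is the origin. The last state before the target must lie in $\bigcap_j A_j^{-1}\operatorname{Im}B_j$, which is generically zero if $\nu(n-m)\ge n$. This count does not cover targets that are curved, scenario-dependent, or tailored to the plant. To our knowledge, no bound for such targets was known.

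### 1.2 Contributions

We first bound the codimension of smooth terminal sets that almost every Markov jump linear system can reach from a non-null set of states (Theorem 7). The bound holds for every horizon. In particular, the first formulation of Sopasakis et al. (2016) has a null feasibility domain once $n/m$ exceeds a constant of the transition graph. We then show that a probabilistic terminal constraint needs an exponentially long horizon (Theorem 8 and Corollary 9). Finally, we construct invariant terminal sets that match the codimension bound up to an additive constant when $m$ is fixed (Theorem 11 and Corollary 12).

Several of our tools are borrowed. Lemma 4 is a form of the classical Plücker formula, and Guruswami and Kopparty (2016) use Wronskians in a related way. The degeneration in Section 2.4 follows the idea of limit linear series (Eisenbud and Harris, 1986). The potential in Theorem 7 is in the style of Erdős and Selfridge (1973). Sparse unavoidable sets of words are classical (Mykkeltveit, 1972), and we obtain ours by the random ordering device of Schleimer et al. (2003).

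### 1.3 Notation and mathematical preliminaries

A set $T\subseteq\mathbb R^n$ has *dimension at most $s$*, or *codimension at least $n-s$*, if it is covered by countably many images of $C^\infty$ maps $\mathbb R^s\to\mathbb R^n$. Examples are countable sets ($s=0$), and smooth submanifolds and semialgebraic sets of dimension at most $s$. *Null* refers to Lebesgue measure. Limits of subspaces are taken in the Grassmannian, which is compact.

We use three standard facts.

* The critical values of a $C^\infty$ map from a manifold to $\mathbb R^n$ form a null set (Sard's theorem).
* If $\mathcal G$ is a product of complex Grassmannians, the projection to $\mathbb C^a$ of an algebraic subset of $\mathbb C^a\times\mathcal G$ is algebraic (Harris, 1992, Lecture 3).
* A proper algebraic subset of $\mathbb C^a$ meets $\mathbb R^a$ in a null set.

## 2. Terminal Constraints of Low Dimension

### 2.1 System dynamics

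Consider the system
$$x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k+w_{\theta_k},\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$, possibly subject to constraints $(x_k,u_k)\in Y_{\theta_k}$. The mode $\theta_k$ is a Markov chain on $\mathcal N=\{1,\dots,\nu\}$ with transition probabilities $p_{ij}$. Both $x_k$ and $\theta_k$ are known when $u_k$ is chosen. We write $\mathcal C(i)=\{j:p_{ij}>0\}$.

**Assumption 1 (Switching).** Throughout, the chain is irreducible and aperiodic, and $\nu\ge2$.

The adjacency matrix of the transition graph then has a Perron root $\lambda>1$ and a positive eigenvector $h$ with
$$\sum_{j\in\mathcal C(i)}h_j=\lambda h_i,\qquad \max_ih_i=1.\tag{2}$$
Let $h_{\min}=\min_ih_i$.

A word over $\mathcal N$ is *admissible* if all its transitions have positive probability. A *factor* of a word is a contiguous subword. Let $\mathcal W_l$ be the set of admissible words of length $l$. By (2),
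$$|\mathcal W_l|\le c_0\lambda^l\quad(l\ge0),\qquad c_0=\nu/h_{\min}.\tag{3}$$

A *plant* is a tuple $(A_i,B_i)_{i\in\mathcal N}$. *Almost every plant* means every plant outside a null set that depends only on $n$, $m$ and the transition graph.

### 2.2 Model predictive control

Fix a horizon $N\ge1$ and an initial mode $\theta$. The nodes of the scenario tree are the empty word $\varnothing$ and the admissible words of length at most $N$ that start with $\theta$. The leaves are the words of length $N$. For a given initial state $x$, a causal policy assigns an input $u_v$ to each node $v\neq\varnothing$, and
$$x_\varnothing=x,\qquad x_{vj}=A_jx_v+B_ju_{vj}+w_j.$$
We assume no regularity of the policy as a function of $x$.

The EMPC problem minimizes an expected cost over these policies, subject to the state-input constraints and to
$$x_\omega\in T_\omega\quad\text{for every leaf }\omega.\tag{4}$$
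The sets $T_\omega$ may depend on the plant, the cost, the horizon and the whole scenario, but not on $x$. The bet constraint is a case in which every $T_\omega$ is a point.

For a set $\Omega$ of leaves, let $R(\Omega)$ be the set of initial states from which some policy achieves $x_\omega\in T_\omega$ for all $\omega\in\Omega$. When $\Omega$ contains all leaves, $R(\Omega)$ contains the feasibility domain in mode $\theta$, whatever the sets $Y_i$ are.

### 2.3 Reduction to subspaces

We first replace policies and terminal sets by an algebraic object. The following definition also applies to complex plants.

**Definition 2 (Certificate).** A *certificate* for $(\Omega,s)$ consists of subspaces $Q_v\subseteq\mathbb C^{1\times n}$ for all nodes, and $D_v\subseteq Q_v$ for $v\ne\varnothing$, such that
$$Q_\varnothing=0,\qquad \dim Q_\omega\ge n-s\quad(\omega\in\Omega),$$
$$\dim D_{vj}\ge\dim Q_{vj}-m,\qquad D_{vj}B_j=0,\qquad D_{vj}A_j\subseteq Q_v.$$

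**Lemma 3.** *If every $T_\omega$ has dimension at most $s$ and $R(\Omega)$ is not null, then the plant admits a certificate for $(\Omega,s)$.*

**Proof.** By countability, we may assume that $T_\omega$ is the image of a single smooth map $\psi_\omega:\mathbb R^s\to\mathbb R^n$. Then $R(\Omega)$ is the projection onto $x$ of the zero set of
$$\Phi(x,\mathbf u,\xi)=\big(x_\omega(x,\mathbf u)-\psi_\omega(\xi_\omega)\big)_{\omega\in\Omega}.$$
For a set $J$ of scalar components of $\Phi$, let $S_J$ be the manifold on which these components vanish and have independent differentials. By Sard's theorem, some $x\in R(\Omega)$ is a regular value of all the projections $S_J\to\mathbb R^n$.

Take a zero $\zeta$ of $\Phi$ above $x$, and let $J$ index a maximal independent set of rows of $\Phi'(\zeta)$. The tangent space of $S_J$ at $\zeta$ is $\ker\Phi'(\zeta)$, so this kernel projects onto $\mathbb R^n$. A linear right inverse of the projection gives matrices $U_v$ and $M_v$ with
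$$M_\varnothing=I,\qquad M_{vj}=A_jM_v+B_jU_{vj},\qquad \operatorname{Im}M_\omega\subseteq\operatorname{Im}\psi_\omega'(\xi_\omega)\quad(\omega\in\Omega).$$
In particular, $\operatorname{rank}M_\omega\le s$ for $\omega\in\Omega$. Let $Q_v$ be the complex left kernel of $M_v$, and let $D_{vj}=\{c\in Q_{vj}:cB_j=0\}$. For $c\in D_{vj}$ we have $cA_jM_v=cM_{vj}=0$, as required. $\square$

### 2.4 A polynomial model

We shall study certificates on a special plant whose row vectors are polynomials. Let $L$ be a space of complex polynomials in $t$ of degree less than $n$. Its nonzero elements have exactly $\dim L$ different degrees
$$\delta_1(L)<\delta_2(L)<\cdots.$$
At each $z\in\mathbb C$ they have exactly $\dim L$ different orders of vanishing $o_1(L,z)<o_2(L,z)<\cdots$. For $0\le a\le\dim L$, put
$$W_a(L)=\sum_{b=1}^a\big(\delta_b(L)-b+1\big),\qquad W_a(L,z)=\sum_{b=1}^a\big(o_b(L,z)-b+1\big).$$
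In both sums the terms are nondecreasing in $b$ and lie between $0$ and $n-\dim L$. Enlarging $L$ cannot increase $\delta_b$ or $o_b$.

**Lemma 4.** *For distinct points $z_1,\dots,z_r$, we have $\sum_iW_a(L,z_i)\le W_a(L)$.*

**Proof.** Let $L'\subseteq L$ be spanned by polynomials of degrees $\delta_1,\dots,\delta_a$. The Wronskian of a basis of $L'$ is a nonzero polynomial, and a change of basis multiplies it by a nonzero constant. Expanding the determinant shows that its degree is at most $W_a(L)$. Expanding it in a basis with distinct orders at $z_i$ shows that it vanishes there to order at least $W_a(L',z_i)\ge W_a(L,z_i)$. Counting zeros proves the claim. $\square$

**Lemma 5.** *Suppose that, along a sequence $\epsilon\downarrow0$, we have $L_\epsilon\to L$ and $\{g(z+\epsilon t):g\in L_\epsilon\}\to L'$. Then $\delta_a(L')\le o_a(L,z)$ for all $a$.*

**Proof.** We may take $z=0$. Write $o=o_a(L,0)$ and let $\|g\|$ be the largest modulus of a coefficient of $g$. Choose $g_1,\dots,g_a\in L$ of orders $o_1,\dots,o_a$, and $g_b^\epsilon\in L_\epsilon$ converging to them.

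Truncation to degree $o$ is injective on the span of the $g_b$. Hence there is $c>0$ such that, for small $\epsilon$, every $g$ in the span of the $g_b^\epsilon$ has a coefficient of index at most $o$ and modulus at least $c\|g\|$. In $g(\epsilon t)$, every coefficient of index above $o$ is therefore at most $\epsilon/c$ times the largest one. Any limit point of these rescaled spans is an $a$-dimensional subspace of $L'$ whose elements have degree at most $o$. $\square$

The next proposition turns feasibility into a statement about weights on the scenario tree. For $0\le s<n$, define
$$d=n-s-1,\qquad q=\lfloor d/m\rfloor.\tag{5}$$

**Proposition 6 (Weights).** *Let $q\ge2$. For almost every plant the following holds. Suppose $R(\Omega)$ is not null for some $N$, $\theta$, $\Omega$, $w_i$ and sets $T_\omega$ of dimension at most $s$. Then there are numbers $y_l(v)$, $0\le l\le q$, such that*

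1. *$y_0(v)=0$, $y_l(\varnothing)=0$, and $0\le y_l(v)-y_{l-1}(v)\le s+1$ for $l\ge1$;*
2. *$\sum_jy_l(vj)\le y_{l+1}(v)$ for $l<q$, where the sum runs over the children of $v$;*
3. *every $\omega\in\Omega$ has a proper prefix $v$ with $y_2(v)>1$.*

**Proof.** Fix $(N,\theta,\Omega,s)$. Once the dimensions of the subspaces are fixed, the conditions of Definition 2 are algebraic in the plant and the subspaces. There are finitely many choices of dimensions, so the complex plants that admit a certificate form an algebraic set. If this set is proper, we discard its real points. Over all $(N,\theta,\Omega,s)$, this discards a null set.

By Lemma 3, it remains to construct the weights when *every* complex plant admits a certificate.

*The model.* Identify row vectors with polynomials of degree less than $n$. Let $g\Pi$ be the row of coefficients of $1,t,\dots,t^{m-1}$ in $g$. Let $\mathcal I=\{g:g\Pi=0\}$, the multiples of $t^m$. For $\epsilon>0$, define a plant by
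$$(Z_jg)(t)=g(j+\epsilon t),\qquad gA_j=Z_j^{-1}g,\qquad B_j=A_j\Pi.$$
A certificate for this plant satisfies
$$D_{vj}\subseteq Z_j(Q_v\cap\mathcal I).\tag{6}$$

*Constant dimension.* We construct $d$-dimensional spaces $L_v$ recursively. Let $L_\varnothing$ consist of the polynomials of degree less than $d$. Given $L_v$, choose
$$E_v\subseteq L_v\cap\mathcal I\ \text{ with }\ \dim E_v=d-m,\qquad L_{vj}\supseteq Z_jE_v.$$
Call $v$ *defective* if $\dim(L_v\cap\mathcal I)>d-m$.

If $Q_v\subseteq L_v$ and $v$ is not defective, then (6) gives $D_{vj}\subseteq Z_jE_v$. Hence $\dim(Z_jE_v+Q_{vj})\le d$, and in this case we also require $L_{vj}\supseteq Q_{vj}$. Since $Q_\varnothing=0$ and $\dim Q_\omega>d$ for $\omega\in\Omega$, every such $\omega$ has a defective proper prefix.

*The limit.* The tree is finite. We can therefore let $\epsilon\downarrow0$ along a sequence on which the set of defective nodes is constant and all $L_v$, $E_v$ and $Z_jE_v$ converge. From now on, $L_v$ and $E_v$ denote the limits. We still have $E_v\subseteq L_v\cap\mathcal I$, and $\dim(L_v\cap\mathcal I)>d-m$ at defective nodes. Put
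$$y_l(v)=W_{lm}(L_v)/m.$$
Property 1 follows from $n-d=s+1$ and the choice of $L_\varnothing$.

For property 2, let $\tilde E_v=t^{-m}E_v$. The degrees of $E_v$ are those of $L_v$ with $m$ of them removed, so $\delta_b(\tilde E_v)\le\delta_{b+m}(L_v)-m$. Thus $W_a(\tilde E_v)\le W_{a+m}(L_v)$ for $a\le d-m$. The spaces $E_v$ and $\tilde E_v$ have the same orders at each $j\in\mathcal N$, because $j\neq0$. Lemma 5 and then Lemma 4 give
$$\sum_jW_a(L_{vj})\le\sum_jW_a(\tilde E_v,j)\le W_a(\tilde E_v)\le W_{a+m}(L_v).$$
Taking $a=lm$ proves property 2.

Finally, at a defective node, $L_v+\mathcal I$ is a proper subspace. Hence $L_v$ does not contain all polynomials of degree less than $m$, and $\delta_m(L_v)\ge m$. The terms of $W_{2m}(L_v)$ with $b=m,\dots,2m$ are then at least one. This gives $y_2(v)\ge(m+1)/m$ and proves property 3. $\square$

### 2.5 Infeasibility for every horizon

By property 2, the children of a node must share its weight. We use this to find a scenario on which the terminal constraint fails.

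**Theorem 7 (Null feasibility domain).** *With $q$ as in (5), suppose that*
$$q\ge4\qquad\text{and}\qquad s+1\le c_1\frac{\lambda^q}{q},\quad\text{where }c_1=\frac{h_{\min}(\lambda-1)^2}{\mathrm e\,\lambda^4}.\tag{7}$$
*Then, for almost every plant, the initial states from which (4) can be met form a null set. This holds for all $w_i$, all horizons, all initial modes and all terminal sets of dimension at most $s$.*

**Proof.** Otherwise, Proposition 6 supplies weights with $\Omega$ equal to the set of all leaves. Put $\beta=\lambda-(\lambda-1)/q\in(1,\lambda)$ and
$$\Psi(v)=\sum_{l=2}^\infty\beta^{2-l}\,y_{\min\{l,q-1\}}(v)\ \ge\ y_2(v).$$
Properties 1 and 2 give $\sum_jy_{q-1}(vj)\le y_{q-1}(v)+s+1$. Using this for $l\ge q-1$, and property 2 for $l\le q-2$, we get
$$\sum_j\Psi(vj)\le\beta\Psi(v)+\frac{(s+1)\beta^{4-q}}{\beta-1}.\tag{8}$$
Since $\beta\ge\lambda(1-1/q)$,
$$(\beta-1)(\lambda-\beta)\beta^{q-4}\ge\frac{(\lambda-1)^2\lambda^{q-4}}{q}\Big(1-\frac1q\Big)^{q-3}\ge\frac{(\lambda-1)^2\lambda^{q-4}}{\mathrm e\,q}.$$
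By (7), the last term of (8) is therefore at most $(\lambda-\beta)h_{\min}$.

Suppose a non-leaf node $v$ ends in $i$ and $\Psi(v)\le h_i$. Then (8) and (2) give
$$\sum_{j\in\mathcal C(i)}\Psi(vj)\le\lambda h_i=\sum_{j\in\mathcal C(i)}h_j,$$
so some child satisfies $\Psi(vj)\le h_j$. Properties 1 and 2 give $\Psi(\varnothing)=\Psi(\theta)=0$. We thus obtain a path from the root to a leaf along which $y_2\le\Psi\le1$. This contradicts property 3. $\square$

For $s=0$, condition (7) holds once $n/m$ exceeds a constant of the graph. The results in Section 2 of Sopasakis et al. (2016) then concern a null set of initial states for almost every plant. No other choice of bets changes this. Their assumptions do not exclude these plants: they all hold for every plant when $w_i=0$, the stage cost is $\|x\|^2+\|u\|^2$, and the $Y_i$ are compact neighborhoods of the origin.

Allowing any steady state as a target generically gives $s=m$, which is also ruled out for fixed $m$ and large $n$. As a numerical example, take two modes with all transitions possible, $m=1$ and $n=1000$. Then (7) holds with $q=20$, so at most 20 independent smooth terminal equalities can be imposed. A controllable plant with one mode admits all 1000.

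### 2.6 Probabilistic terminal constraints

One may instead require (4) only with some probability. Let
$$\mu_l=\max_{i_0,\dots,i_l}p_{i_0i_1}\cdots p_{i_{l-1}i_l},\qquad \mu=\lim_{l\to\infty}\mu_l^{1/l}.$$
The limit exists by submultiplicativity. Assumption 1 excludes a cycle of transitions of probability one, so $0<\mu<1$.

**Theorem 8 (Probability of success).** *Let $q\ge3$ be as in (5). For almost every plant, every $N$, all terminal sets of dimension at most $s$, and almost every initial state, every causal policy satisfies*
$$\mathrm P\big[x_N\in T_{\theta_0\cdots\theta_{N-1}}\big]\le Nq(s+1)\mu_{q-2}.$$

**Proof.** There are finitely many sets $\Omega$ of leaves, so it suffices to bound $\mathrm P[\Omega]$ when $R(\Omega)$ is not null. Take the weights of Proposition 6 and call $v$ *heavy* if $y_2(v)>1$. Iterating property 2 gives
$$\sum_{|\sigma|=l}y_2(v\sigma)\le y_{l+2}(v)\qquad(l\le q-2).$$
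Taking $v=\varnothing$ shows that no node of length at most $q-2$ is heavy.

Since $y_q\le q(s+1)$, each node $v\neq\varnothing$ has at most $q(s+1)$ heavy descendants at distance $q-2$. Each has conditional probability at most $\mu_{q-2}$. At any given time, the current node is therefore heavy with probability at most $q(s+1)\mu_{q-2}$. Property 3 and a union bound complete the proof. $\square$

**Corollary 9 (Exponential horizon).** *Fix the chain, let $w_i=0$ and omit the state-input constraints. Let $N^\star$ be the least horizon at which a non-null set of initial states can be steered to the origin with probability at least $1/2$. For almost every plant,*
$$\ln N^\star=(1+o(1))\,\frac nm\ln\frac1\mu\qquad\text{as }n/m\to\infty.$$

**Proof.** Theorem 8 with $s=0$ gives $N^\star\ge1/(2q\mu_{q-2})$, which is the lower bound.

Let $r=\lceil n/m\rceil$. For almost every plant, every state can be steered to zero along any prescribed word of length $r$. Indeed, it suffices that finitely many reachability matrices have full rank. They do when all modes equal one pair $(A,B)$ with $\operatorname{rank}[B,\dots,A^{r-1}B]=n$.

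Let $p$ be the least positive transition probability. From any mode, fewer than $\nu$ transitions lead to the start of a path attaining $\mu_r$. Hence every mode starts a word of length $r$ with conditional probability at least $p^\nu\mu_r$.

Every $r$ steps, bet on such a word and apply the corresponding inputs. Once at the origin, apply zero. After $\lceil p^{-\nu}/\mu_r\rceil$ rounds, the probability of success is at least $1-1/\mathrm e>1/2$. This gives the upper bound. $\square$

## 3. Uniformly Invariant Terminal Sets of Large Codimension

In this section we show that Theorem 7 is sharp for fixed $m$, including the factor $1/q$ in (7). From here on, $q$ is a free integer parameter.

### 3.1 Unavoidable mode sequences

Our feedback will prepare for a small set of words, one of which must occur in every scenario.

**Lemma 10.** *There is a constant $c_2$, depending only on the graph, such that for every $q\ge4$ some $\mathcal U\subseteq\mathcal W_q$ has the following properties. Every word in $\mathcal W_{2q}$ has a factor in $\mathcal U$. The set $\mathcal F$ of all factors of words in $\mathcal U$, including $\varnothing$, satisfies $|\mathcal F|\le c_2\lambda^q/q$.*

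**Proof.** Let $l=\lfloor q/4\rfloor$ and order $\mathcal W_l$ uniformly at random. A word of length $2l$ has $l+1$ factors of length $l$, at offsets $0,\dots,l$. Let $\mathcal M\subseteq\mathcal W_{2l}$ consist of the words in which the first or the last of these factors is minimal.

Every word in $\mathcal W_{3l}$ has a factor in $\mathcal M$. To see this, take a minimal factor of length $l$ and extend it by $l$ letters on a side where there is room.

A word whose $l+1$ factors are distinct belongs to $\mathcal M$ with probability $2/(l+1)$. A word whose factors at offsets $a<b$ coincide is determined by its first $b$ and last $l-b$ letters. By (3), some ordering therefore gives
$$|\mathcal M|\le\frac{2c_0\lambda^{2l}}{l+1}+(l+1)^2c_0^2\lambda^l=O(\lambda^{2l}/q).$$

Let $\mathcal U$ consist of the words in $\mathcal W_q$ whose letters $l+1,\dots,3l$ form a word of $\mathcal M$. In any word of $\mathcal W_{2q}$, the letters $l+1,\dots,4l$ contain a factor in $\mathcal M$. Since $q+l\le2q$, that factor extends to a factor in $\mathcal U$.

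For $0\le i\le l$, a factor of length $q-i$ of a word in $\mathcal U$ contains a word of $\mathcal M$ at one of $i+1$ positions. There are at most $(i+1)c_0^2\lambda^{q-i-2l}|\mathcal M|$ such factors, and the sum over $i$ is $O(\lambda^q/q)$. By (3), all shorter factors contribute $O(\lambda^{q-l})=O(\lambda^q/q)$. $\square$

### 3.2 Computation of $X^f$

A family $\{X_i^f\}$ of nonempty sets is *uniformly positive invariant* (UPI) for a closed loop if $x_k\in X^f_{\theta_k}$ implies $x_{k+1}\in X^f_j$ for all $j\in\mathcal C(\theta_k)$.

**Theorem 11 (Construction).** *Let $q\ge4$ and $n\ge c_2m\lambda^q/q$. For almost every plant there are gains $K_i$ such that every admissible product of $2q$ of the matrices $\Gamma_i=A_i+B_iK_i$ has rank at most $n-qm$.*

*Consequently, the unconstrained system (1) with $u_k=K_{\theta_k}x_k$ has a UPI family $\{X_i^f\}$ of finite unions of affine subspaces of codimension at least $qm$. It satisfies $x_{2q}\in X^f_{\theta_{2q}}$ for all initial states and scenarios.*

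**Proof.** We may assume that all $A_i$ are invertible. Take $\mathcal U$ and $\mathcal F$ from Lemma 10. For a nonempty word $\sigma=\sigma_1\cdots\sigma_l$, put
$$G_\sigma=A_{\sigma_1}^{-1}\cdots A_{\sigma_l}^{-1}B_{\sigma_l}.$$

We claim that, for almost every plant and each $i$, the columns of $B_i$ and of all $G_\sigma$ with $\varnothing\ne\sigma\in\mathcal F$ are linearly independent. These columns are rational functions of the plant, so one example suffices. Since $m|\mathcal F|\le n$, we can assign disjoint blocks of $m$ standard basis vectors to the words of $\mathcal F$. Let every $B_i$ be the block of $\varnothing$. Let $A_j^{-1}$ be a permutation matrix that sends the block of $\sigma$ to that of $j\sigma$ whenever $j\sigma\in\mathcal F$. Then $G_\sigma$ is the block of $\sigma$, which proves the claim.

Consider the linear space of $H\in\mathbb R^{m\times n}$ with $HG_\sigma=0$ for all nonempty $\sigma\in\mathcal F$. By the claim, each $\det(HB_i)$ is a nonzero polynomial on this space. Choose $H$ at which none of them vanishes, and set
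$$K_i=-(HB_i)^{-1}HA_i.$$

Fix $\sigma\in\mathcal U$ and arbitrary inputs $u_0,\dots,u_{q-1}$. Solving $x_{k+1}=A_{\sigma_{k+1}}x_k+B_{\sigma_{k+1}}u_k$ backwards from $x_q=0$ gives
$$x_k=-\sum_{l=k+1}^qG_{\sigma_{k+1}\cdots\sigma_l}\,u_{l-1}.$$
Thus $Hx_k=0$ for all $k$. The equation $Hx_{k+1}=0$ is equivalent to $u_k=K_{\sigma_{k+1}}x_k$, so this is a closed-loop trajectory. In particular, $x_0$ lies in the kernel of $\Gamma_{\sigma_q}\cdots\Gamma_{\sigma_1}$ and determines all the inputs. That kernel therefore has dimension at least $qm$. Every word in $\mathcal W_{2q}$ has a factor in $\mathcal U$, so the rank bound follows.

Let $X_i^f$ be the set of states $x_{2q}$ of all closed-loop trajectories of (1) with $\theta_{2q}=i$. It is a finite union of affine subspaces of the stated codimension. Restarting a trajectory at time one shows that the family is UPI. $\square$

We can now state our main result.

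**Corollary 12 (Number of terminal equalities).** *Fix $m$ and the chain, and omit the state-input constraints. Let $d^\star$ be the largest integer for which (4) can be met from a non-null set of initial states, for some horizon and some terminal sets of codimension at least $d^\star$. There is a constant $c$ such that, for all large $n$ and almost every plant,*
$$\big|d^\star-m\log_\lambda(n\ln n)\big|\le c.$$

**Proof.** For an integer $q=\log_\lambda(n\ln n)+\tau$ with $\tau$ bounded,
$$\lambda^q/q=(1+o(1))\,\lambda^\tau n\ln\lambda.$$
If $\tau$ is above a suitable constant, Theorem 7 applies with $s=n-qm-1$ and gives $d^\star\le qm$. If $\tau$ is below another constant, Theorem 11 gives $d^\star\ge qm$. $\square$

### 3.3 Constrained design

The same codimension is compatible with constraints and with the second formulation of Sopasakis et al. (2016). Their Assumption 15 asks for a terminal law $\kappa_f$, a UPI family $X^f$, and a terminal cost $V_f$ that satisfies an expected decrease inequality at each point of $X^f$.

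**Proposition 13.** *Take a plant and gains as in Theorem 11. Let $w_i=0$, and let every $Y_i$ be a neighborhood of the origin. Suppose that Assumption 15 holds with neighborhoods $X_i^f$ of the origin and a linear $\kappa_f$. Suppose also that the closed loop under $\kappa_f$ decays exponentially, uniformly over admissible mode sequences.*

*Then the assumption also holds, with the same $\kappa_f$ and $V_f$, for compact sets $\tilde X_i^f\subseteq X_i^f$ of codimension at least $qm$. For every $N\ge2q$, the resulting EMPC problem is feasible on a neighborhood of the origin.*

**Proof.** Start in a small closed ball about the origin. Apply the gains $K_i$ for $2q$ steps and $\kappa_f$ afterwards. If the ball is small enough, all these trajectories satisfy the constraints and remain in $\bigcap_iX_i^f$.

Let $\tilde X_i^f$ be the set of states reached at times $k\ge2q$ with $\theta_k=i$. This family is UPI under $\kappa_f$ and inherits the decrease inequality. Each time contributes finitely many linear images of the ball, each of dimension at most $n-qm$. These images contain the origin and shrink to it, so their union is compact. The trajectories themselves prove feasibility. $\square$

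### 3.4 The role of smoothness

Theorem 7 fails if our notion of dimension is replaced by Hausdorff dimension. The example uses the digit splitting of Erdős (1962).

**Proposition 14.** *Let $w_i=0$ and $N=\lceil n/m\rceil$, and omit the state-input constraints. For almost every plant, there are compact sets $T_\omega$ of Hausdorff dimension zero for which (4) can be met from all of $[0,1/2]^n$.*

**Proof.** As in Corollary 9, each leaf $\omega$ has an open-loop input sequence $\mathbf u^\omega(x)$, linear in $x$, that steers $x$ to zero along $\omega$. Assign the blocks of binary digit positions $(a!,(a+1)!]$, $a\ge1$, cyclically to the leaves. Write $x=\sum_\omega x^\omega$, where $x^\omega$ keeps the digits assigned to $\omega$. Apply the input sequence $\sum_\omega\mathbf u^\omega(x^\omega)$.

In scenario $\omega$, the terminal state is a linear function of the $x^\sigma$ with $\sigma\neq\omega$. As their digits vary, it ranges over a compact set $T_\omega$. For every block $a$ assigned to $\omega$, this set is covered by $2^{n\,a!}$ balls of radius $O(2^{-(a+1)!})$. Its Hausdorff dimension is therefore zero. $\square$

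## 4. Conclusions

We have determined how far terminal equality constraints can be taken in EMPC for generic Markov jump linear systems. For a fixed chain and a fixed number of inputs, smooth terminal sets with a non-null feasibility domain can have codimension $m\log_\lambda(n\ln n)+O(1)$ and no more (Corollary 12). The limit depends only on which transitions are possible. Their probabilities enter when the constraint is relaxed, and they then set the exponent of the horizon needed to reach the origin (Corollary 9).

The results do not cover plants in the exceptional null set, such as those whose modes share a single pair $(A,B)$. The sharp codimension when $m$ grows with $n$ remains open.

## References

Amrit, R., Rawlings, J.B., and Angeli, D. (2011). Economic optimization using model predictive control with a terminal cost. *Annual Reviews in Control*, 35(2), 178–186.

Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Transactions on Automatic Control*, 57(7), 1615–1626.

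Eisenbud, D. and Harris, J. (1986). Limit linear series: basic theory. *Inventiones Mathematicae*, 85, 337–371.

Erdős, P. (1962). Representations of real numbers as sums and products of Liouville numbers. *Michigan Mathematical Journal*, 9, 59–60.

Erdős, P. and Selfridge, J.L. (1973). On a combinatorial game. *Journal of Combinatorial Theory A*, 14, 298–301.

Fagiano, L. and Teel, A.R. (2013). Generalized terminal state constraint for model predictive control. *Automatica*, 49(9), 2622–2631.

Guruswami, V. and Kopparty, S. (2016). Explicit subspace designs. *Combinatorica*, 36, 161–185.

Haimovich, H. and Braslavsky, J.H. (2011). Sufficient conditions for the genericity of feedback stabilisability of switching systems via Lie-algebraic solvability. arXiv:1109.3070.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Ji, Y. and Chizeck, H.J. (1988). Controllability, observability and discrete-time Markovian jump linear quadratic control. *International Journal of Control*, 48(2), 481–498.

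Mason, P. and Girard, A. (2025). Controllable sequences of minimal length for discrete-time switched linear control systems. arXiv:2507.04731.

Mykkeltveit, J. (1972). A proof of Golomb's conjecture for the de Bruijn graph. *Journal of Combinatorial Theory B*, 13, 40–45.

Philippe, M., Millérioux, G., and Jungers, R.M. (2015). Deciding the boundedness and dead-beat stability of constrained switching systems. arXiv:1512.04887.

Schießl, J., Selder, H., Ou, R., Baumann, M.H., Faulwasser, T., and Grüne, L. (2025). Stability and performance of stochastic economic MPC – Stochastic characterization of the closed-loop asymptotics. arXiv:2510.19416.

Schleimer, S., Wilkerson, D.S., and Aiken, A. (2003). Winnowing: local algorithms for document fingerprinting. *Proceedings of ACM SIGMOD*, 76–85.

Sopasakis, P., Herceg, D., Patrinos, P., and Bemporad, A. (2016). Stochastic economic model predictive control for Markovian switching systems. arXiv:1610.10014.
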